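# A TWO-SIDED ADIABATIC THEOREM FOR SIMULATED ANNEALING WITH APPLICATION TO THE CLIENT-SERVER ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many steps simulated annealing needs in order to stay within $\epsilon$ of equilibrium while it is cooled from $T_0$ to $T_{final}$. For every instance, the answer is governed by one equilibrium quantity: the speed at which the cost function itself relaxes at a fixed temperature. This quantity determines the least error achievable in a given number of steps, up to logarithms of the error and a factor of order $1+\Delta F/T_{final}$, where $\Delta F$ is the range of the cost. No mixing assumption is made, and the size of the state space does not enter. We deduce that exponential cooling is nearly optimal for every cost function. We also deduce a Cheeger inequality for annealing, which gives a necessary and sufficient condition for a polynomial adiabatic time.

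*Keywords:* Simulated annealing, adiabatic time, time-inhomogeneous Markov chains, conductance, graph partitioning.

## 1. Introduction

Simulated annealing (SA) [1] runs a Metropolis chain while the temperature is lowered, in the hope that the chain follows the Gibbs distribution. For a fixed landscape and a temperature tending to zero, sharp results are due to Hajek [2] and Catoni [3]. Duong-Ba, Nguyen and Bose [4] asked how many steps are needed when the final temperature is prescribed. They bounded this *adiabatic time* by ergodic coefficients and compared logarithmic with exponential cooling on the client-server assignment problem. Their bounds are at least exponential in the number of users. The *stable* adiabatic time, which asks for closeness to equilibrium throughout the run, was studied by Bradford, Kovchegov and Nguyen [5].

Several sufficient conditions for fast annealing are known. They use mixing times or spectral gaps [5, 6], weak Poincaré inequalities [7], or the transport action of the path of Gibbs distributions [8, 9]. In physics, a slow-cooling expansion suggests that only the autocorrelation of the energy should matter [10, 11]. That expansion presumes that the whole system has time to relax, which may take exponentially long. As far as we know, no condition has been shown to be both necessary and sufficient for general landscapes.

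In this paper we determine the stable adiabatic time $K(\epsilon)$ of the best cooling scheme. Cut the range of inverse temperatures into $L=\lceil 5\Delta F(1/T_{final}-1/T_0)\rceil$ equal windows. Let $\mathcal T(\eta)$ be the sum, over the windows, of the time in which the cost function relaxes to accuracy $\eta$ at a fixed temperature (Definition 3.2). Theorem 3.1 states that, with absolute constants,

$$\mathcal T\Big(C\epsilon\log^4\frac1\epsilon\Big)\;\le\; K(\epsilon)\;\le\;\mathcal T\Big(\frac{c\,\epsilon}{L\log^2(L/\epsilon)}\Big).$$

There are two main consequences.

- **Exponential cooling is nearly optimal for every cost function.** If any scheme has error $\epsilon$ with $K$ steps, the exponential scheme matches both numbers up to factors polynomial in $\log(|\Omega|K/\epsilon)$ and $\log(T_0/T_{final})$, where $\Omega$ is the state space (Theorem 3.2).
- **There is only one obstruction.** SA follows equilibrium in polynomial time, to every inverse-polynomial accuracy, unless some set with a narrow boundary has a Gibbs probability that varies with the temperature (Theorem 3.3 and Corollary 3.1).

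The main difficulty is that the transition matrix changes while the chain relaxes. Freezing it causes a second-order error, which can be much larger than the effect being measured. We instead continue the resolvent to complex temperatures, where reversibility bounds it uniformly in time, and apply A. A. Markov's inequality for polynomials. The second-order error then costs only logarithmic factors.

Some ingredients are classical. The continuation is an instance of Kato's theory of sectorial forms [12]. Regularized inverses serve as correctors in [13, 14]. The level-set argument for conductance is that of [15, 16]. The role of symmetric and asymmetric modes is familiar from the analysis of tempering [17, 18].

Section 2 gives the background, and Section 3 proves the general results. Section 4 applies them to client-server assignment. Section 5 discusses sharpness, and Section 6 concludes.

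## 2. Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1. Simulated annealing algorithm

Let $F$ be a nonconstant cost function on a finite set $\Omega$, shifted so that $\min F=0$, and let $\Delta F=\max F$. Let $q$ be a symmetric stochastic matrix. At inverse temperature $\beta=1/T$, SA proposes a move from $x$ to $y$ with probability $q(x,y)$ and accepts it with probability $\min\{1,e^{-\beta(F(y)-F(x))}\}$. This chain is reversible for the Gibbs distribution, proportional to $e^{-\beta F}$. We write $\beta_0=1/T_0<\beta_f=1/T_{final}$.

Our analysis applies to a larger class of chains.

**Definition 2.1.** (Regular family.) *Let $L$ be a positive integer. The intervals $I_j=[j-1,j]$, $1\le j\le L$, are called windows. Stochastic matrices $P_s$, $s\in[0,L]$, form a regular family if*

$$P_s(x,y)=\kappa_s(x,y)/w_s(x)\qquad(x\ne y),$$

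*where $w_s>0$, $\kappa_s$ is symmetric, and the following holds. Both $w$ and $\kappa$ extend holomorphically to the union of the discs $|z-m|<2$ around the window centres $m$, and on each such disc*

$$|w_z(x)-w_m(x)|\le\tfrac12w_m(x),\qquad|\kappa_z(x,y)-\kappa_m(x,y)|\le\tfrac12\kappa_m(x,y).\tag{2.1}$$

Each $P_s$ is reversible for $\pi_s=w_s/\sum_xw_s(x)$. We write $\pi'_s=\partial_s\pi_s$. Irreducibility is not required.

**Observation 2.1.** *Let $L=\lceil5\Delta F(\beta_f-\beta_0)\rceil$, $h=(\beta_f-\beta_0)/L$ and $\beta=\beta_0+hs$. Then SA is a regular family.*

Indeed, take $w(x)=e^{-\beta F(x)}$ and $\kappa(x,y)=q(x,y)e^{-\beta\max\{F(x),F(y)\}}$, and use $e^{2/5}-1<1/2$.

### 2.2. Markov chain properties

For a signed measure $e$, write $e(f)=\sum_xe(x)f(x)$, $\|e\|=\sum_x|e(x)|$ and $\|e\|_{TV}=\|e\|/2$. Every stochastic matrix $P$ satisfies $\|eP\|\le\|e\|$. The Dirichlet form of $P_s$ is

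$$\mathcal E_s(f)=\tfrac12\sum_{x,y}\pi_s(x)P_s(x,y)(f(x)-f(y))^2 .$$

**Definition 2.2.** (Resolvent.) *For $t\ge0$ let*

$$R_{s,t}=\big(I+t(I-P_s)\big)^{-1}=\frac1{1+t}\sum_{k\ge0}\Big(\frac t{1+t}\Big)^kP_s^k .$$

This stochastic matrix runs the chain for a geometric number of steps with mean $t$. If $t>0$, $|g|\le1$ and $f=R_{s,t}g$, then $t(f-P_sf)=g-f$. Hence

$$|f|\le1,\qquad|P_sf-f|\le\frac2t,\qquad\mathcal E_s(f)=\frac{\pi_s(f(g-f))}t\le\frac1{4t}.\tag{2.2}$$

### 2.3. Derivatives of small analytic functions

**Proposition 2.1.** (Markov's inequality [19].) *On an interval of length one, a real polynomial $p$ of degree at most $n$ satisfies $\max|p'|\le2n^2\max|p|$.*

Put $\omega(\eta)=\eta\log^2(10+1/\eta)$ and $\omega(0)=0$. This function is increasing, $\omega(\eta)\ge\eta$, and $\omega(\lambda\eta)\le\lambda\omega(\eta)$ for $\lambda\ge1$.

**Corollary 2.1.** *Let $\phi$ be holomorphic with $|\phi|\le B$ on $|z-m|<3/2$. Suppose that $\phi$ is real and $|\phi|\le\eta$ on $[m-\frac12,m+\frac12]$. Then $|\phi'|\le C(1+B)\,\omega(\eta)$ on this interval.*

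*Proof.* We may assume $\eta>0$. The $k$-th Taylor coefficient at $m$ is at most $B(2/3)^k$ in modulus. On the interval, the Taylor polynomial $p$ of degree $n$ therefore satisfies $|\phi-p|+|\phi'-p'|\le CB2^{-n}$. Take $n=\lceil\log_2(10+1/\eta)\rceil$ and apply Proposition 2.1 to $p$. ∎

## 3. Analysis Framework for Simulated Annealing

### 3.1. The adiabatic theorem

Fix a regular family.

**Definition 3.1.** (Cooling scheme and adiabatic time.) *A cooling scheme with $K$ steps is a sequence $s_0\le s_1\le\dots\le s_K\le s_{K+1}$ in $[0,L]$. Put $\nu_0=\pi_{s_0}$ and $\nu_k=\nu_{k-1}P_{s_k}$ for $1\le k\le K$. The tracking error of the scheme is*

$$\max_{0\le k\le K}\ \max_{s_k\le s\le s_{k+1}}\|\nu_k-\pi_s\|_{TV}.$$

*The stable adiabatic time $K(\epsilon)$ is the least $K$ for which some scheme with $s_0=0$ and $s_{K+1}=L$ has tracking error at most $\epsilon$.*

Thus $s$ increases continuously, the chain makes a step at each of $s_1,\dots,s_K$, and its current law must always be close to $\pi_s$. The run starts in equilibrium. An arbitrary start can be accommodated by first mixing at $T_0$.

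**Definition 3.2.** (Response.) *Let*

$$\rho_s(t)=\|\pi'_sR_{s,t}\|,\qquad r_j(t)=\max_{s\in I_j}\rho_s(t).$$

*Let $\tau_j(\eta)$ be the least integer $t\ge0$ with $r_j(t)\le\eta$, or $\infty$ if there is none. Put $\mathcal T(\eta)=\sum_j\tau_j(\eta)$ and $\tau(\eta)=\max_j\tau_j(\eta)$.*

For SA we have $\pi'_s=-h(F-\pi_s(F))\pi_s$, so reversibility gives

$$\rho_s(t)=h\sum_x\pi_s(x)\,\big|R_{s,t}F(x)-\pi_s(F)\big|.\tag{3.1}$$

In words, draw a state from equilibrium and run the chain for about $t$ steps at the same temperature. The response measures how much the expected cost still depends on the starting state.

The response is nonincreasing in $t$, because $R_{s,t'}=R_{s,t}\big(\frac t{t'}I+(1-\frac t{t'})R_{s,t'}\big)$ for $t'>t$.

**Proposition 3.1.** *Let $m$ be the centre of a window and let $t\ge0$. On $|z-m|<3/2$, both $\pi_z$ and $R_{z,t}$ are holomorphic, and*

$$|\pi_z|\le3\pi_m,\qquad|\pi'_z|\le6\pi_m,\qquad\pi_m(|R_{z,t}g|)\le3\quad\text{whenever }|g|\le1 .$$

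*For $s$ in the window, $|\pi'_s|\le18\pi_s$ and $\|\pi''_s\|\le C$.*

*Proof.* By (2.1), $|\pi_z|\le3\pi_m$ on the disc of radius 2, and $\pi_s\ge\pi_m/3$ on the window. Cauchy's estimates give the bounds on the derivatives.

The equation $(I+t(I-P_z))f=g$ reads

$$w_z(x)f(x)+t\sum_{y\ne x}\kappa_z(x,y)(f(x)-f(y))=w_z(x)g(x).$$

Multiply by $\overline{f(x)}$ and sum over $x$. Since $\kappa_z$ is symmetric,

$$\sum_xw_z|f|^2+\frac t2\sum_{x\ne y}\kappa_z(x,y)|f(x)-f(y)|^2=\sum_xw_z\,g\bar f .$$

By (2.1), $\operatorname{Re}\kappa_z\ge0$, $\operatorname{Re}w_z\ge w_m/2$ and $|w_z|\le3w_m/2$. Taking real parts gives $\|f\|_{L^2(\pi_m)}\le3\|g\|_{L^2(\pi_m)}$. So the matrix is invertible, its inverse is holomorphic, and the stated bound follows. ∎

**Proposition 3.2.** (Restart.) *Let a scheme have tracking error at most $\epsilon$. At the moment when $s$ leaves a point $s_*$ of a window, replace the current law by $\pi_{s_*}$. Until the end of that window, the new current law $\nu$ satisfies*

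$$\|\nu-\pi_s\|_{TV}\le2\epsilon,\qquad\nu\le C\pi_s .$$

*The same holds if each $P_{s_k}$ is replaced by any stochastic matrix preserving $\pi_{s_k}$.*

*Proof.* The old and new laws start within $\epsilon$ of each other, and steps do not increase their distance. This gives the first bound. A step does not increase $\max_x\nu(x)/\pi_s(x)$. Between steps, the logarithm of this ratio grows at rate at most 18. This gives the second bound. ∎

**Proposition 3.3.** (Lower bound.) *Suppose that a scheme crosses $I_j$, has tracking error at most $\epsilon$, and makes at most $t$ steps with $s_k\in(j-1,j]$. Then*

$$r_j(t)\le C\,\omega(\omega(\epsilon)).$$

*Proof.* Restart at $j-1$ and let $e=\nu-\pi_s$ be the current error. It starts at zero. By Propositions 3.1 and 3.2, $\|e\|\le4\epsilon$ and $|e|\le C\pi_m$ throughout the window.

Fix a real $g$ with $|g|\le1$, and put $f_z=R_{z,t}g$. We follow the number $e(f_s)$ through the window.

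A step replaces $e$ by $eP_s$. By (2.2), this changes $e(f_s)$ by at most $8\epsilon/t$. All steps together change it by at most $8\epsilon$.

Between steps,

$$\frac d{ds}\,e(f_s)=-\pi'_s(f_s)+e(\partial_sf_s).\tag{3.2}$$

To bound the last term at a given moment, hold $e$ fixed and consider $z\mapsto e(f_z)$. On the disc it is bounded by $C$, by Proposition 3.1. On the window it is bounded by $4\epsilon$, since $|f_z|\le1$ there. Corollary 2.1 gives $|e(\partial_sf_s)|\le C\omega(\epsilon)$.

Now define

$$G(z)=\int_{j-1}^z\pi'_\zeta(f_\zeta)\,d\zeta .$$

Integrating (3.2) and adding the contributions of the steps, we get

$$|G(s)|\le4\epsilon+8\epsilon+C\omega(\epsilon)\le C\omega(\epsilon)\qquad(s\in I_j).$$

By Proposition 3.1, $G$ is holomorphic and bounded by $C$ on the disc. A second application of Corollary 2.1 gives

$$|\pi'_s(R_{s,t}g)|=|G'(s)|\le C\omega(\omega(\epsilon))\qquad(s\in I_j).$$

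Take the maximum over $g$ and $s$. ∎

**Proposition 3.4.** (Upper bound.) *Let $J$ be a union of $\ell$ consecutive windows, let $t\ge1$, and suppose that $\rho_s(t)\le r$ on $J$. Consider a scheme in $J$ with $s_{K+1}=s_K$ whose increments $\delta_k=s_{k+1}-s_k$, $0\le k<K$, form a monotone sequence and are at most $1/t$. Its tracking error is at most $C\ell\,\omega(r)$.*

*Proof.* Let $u_s=\pi'_sR_{s,t}$. Then $\|u_s\|\le r$ and

$$\pi'_s=u_s+t\,u_s(I-P_s),\qquad\text{so}\qquad\|\pi'_s\|\le3tr.\tag{3.3}$$

In each window, apply Corollary 2.1 to $z\mapsto u_z(g)$ and $z\mapsto\pi'_z(g)$ for real $|g|\le1$. Both functions are bounded by 18 on the disc, by Proposition 3.1. We obtain

$$\|\partial_su_s\|\le C\omega(r),\qquad\|\pi''_s\|\le C\omega(3tr)\le Ct\,\omega(r).\tag{3.4}$$

Put $e_0=0$ and $e_k=\nu_{k-1}-\pi_{s_k}$ for $k\ge1$, so that $\nu_k-\pi_{s_k}=e_kP_{s_k}$. By Taylor's formula and (3.4),

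$$e_{k+1}=e_kP_{s_k}-\delta_k\pi'_{s_k}-\xi_k,\qquad\|\xi_k\|\le C\delta_k\,\omega(r).$$

Put $v_k=t\delta_ku_{s_k}$ and $v_{-1}=0$. Substituting (3.3) gives

$$e_{k+1}+v_k=(e_k+v_k)P_{s_k}-\delta_ku_{s_k}-\xi_k .$$

Hence

$$\|e_{k+1}+v_k\|\le\|e_k+v_{k-1}\|+\|v_k-v_{k-1}\|+C\delta_k\,\omega(r).\tag{3.5}$$

The numbers $t\delta_k$ are monotone and lie in $[0,1]$. Together with (3.4), this gives

$$\sum_{k\ge0}\|v_k-v_{k-1}\|\le2r+\sum_{k\ge1}\|u_{s_k}-u_{s_{k-1}}\|\le C\ell\,\omega(r).$$

Summing (3.5) and using $\|v_k\|\le r$, we find $\|e_k\|\le C\ell\,\omega(r)$ for all $k$. Finally, between consecutive steps $\pi_s$ moves by at most $3r$, by (3.3). ∎

**Theorem 3.1.** (Two-sided adiabatic theorem.) *For every regular family and every $0<\epsilon\le1/2$,*

$$\mathcal T\Big(C\epsilon\log^4\frac1\epsilon\Big)\;\le\; K(\epsilon)\;\le\;\mathcal T\Big(\frac{c\,\epsilon}{L\log^2(L/\epsilon)}\Big).$$

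*Proof.* Let a scheme with tracking error at most $\epsilon$ make $t_j$ steps in $(j-1,j]$. By Proposition 3.3, $r_j(t_j)\le C\epsilon\log^4(1/\epsilon)$. Hence $t_j\ge\tau_j(C\epsilon\log^4(1/\epsilon))$, and summing over $j$ gives the lower bound.

For the upper bound, let

$$\eta=\frac{c\,\epsilon}{L\log^2(L/\epsilon)}\tag{3.6}$$

and assume $\mathcal T(\eta)<\infty$. Make $\tau_j(\eta)$ equally spaced steps in window $j$. Started from $\pi_{j-1}$, this part of the scheme has tracking error at most $C\omega(\eta)$. This follows from Proposition 3.4 if $\tau_j(\eta)\ge1$, and from $\|\pi'_s\|\le\eta$ if $\tau_j(\eta)=0$. Steps are contractions, so the errors of the windows at most add. The total is at most $CL\omega(\eta)$, which is at most $\epsilon$ when $c$ is small. ∎

### 3.2. Optimality of exponential cooling

The exponential scheme with $K$ steps is $T_k=T_0(T_{final}/T_0)^{k/K}$. It does not depend on the instance, and the next bound does not depend on the magnitude of $F$.

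**Theorem 3.2.** *Consider SA with any cost function and $0<T_{final}<T_0<\infty$. Suppose that some cooling scheme from $T_0$ to $T_{final}$ with $K\ge1$ steps has tracking error at most $\epsilon\le1/2$. Put*

$$L_*=\Big\lceil12\log\frac{|\Omega|K}{\epsilon}\,\log\frac{T_0}{T_{final}}\Big\rceil .$$

*Then the exponential scheme with $L_*K$ steps has tracking error at most $CL_*\,\epsilon\log^6(1/\epsilon)$.*

*Proof.* Tracking errors do not depend on how the temperature is parametrized. Let $\Lambda=2\log(|\Omega|K/\epsilon)>1$ and use

$$\beta_s=\beta_0e^{h_*s},\qquad 0\le s\le L_*,\qquad h_*=\frac{\log(T_0/T_{final})}{L_*}\le\frac1{6\Lambda}.$$

Fix a window with centre $m$, and let $\Omega'=\{x:F(x)\le\Lambda/\beta_m\}$. The *restricted chain* is SA on $\Omega'$, with moves out of $\Omega'$ rejected. For $x\in\Omega'$ and $|z-m|<2$,

$$|\beta_z-\beta_m|\,F(x)\le(e^{2h_*}-1)\Lambda\le2/5 .$$

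So the restricted chains form a regular family on this window. Since $\min F=0$ and $\beta_s\ge\beta_m/2$ on the window,

$$\pi_s(\Omega\setminus\Omega')\le|\Omega|e^{-\Lambda/2}=\epsilon/K.\tag{3.7}$$

Run the full and restricted chains across the window, each from its own equilibrium, with the same scheme of at most $K$ steps. The law of the restricted chain stays below $C\pi_s$, by Proposition 3.2 and (3.7). Couple the chains until the full chain leaves $\Omega'$. By stationarity and (3.7), they separate with probability at most $C\epsilon/K$ at the start and at each step. Their equilibria differ by at most $\epsilon/K$. Hence their tracking errors differ by at most $C\epsilon$.

By contraction, the given scheme has error at most $2\epsilon$ when restarted at the left end of the window. For the restricted chain its error is therefore at most $C\epsilon$. By Proposition 3.3, the restricted family has response at most $C\omega(\omega(\epsilon))$ at time $K$.

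By Proposition 3.4, $K$ equally spaced steps then give error at most $C\omega(\omega(\omega(\epsilon)))\le C\epsilon\log^6(1/\epsilon)$ for the restricted chain, and hence for the full chain. Concatenating the $L_*$ windows produces the exponential scheme, and the errors at most add. ∎

### 3.3. A Cheeger inequality for annealing

Mixing is slowed by every bottleneck. Annealing is slowed only by those bottlenecks across which probability has to be carried.

**Definition 3.3.** (Annealing conductance.) *For $U\subset\Omega$ let $Q_s(U)=\sum_{x\in U,\,y\notin U}\pi_s(x)P_s(x,y)$. Define*

$$\Phi(\eta)=\inf\{Q_s(U):\ s\in[0,L],\ U\subset\Omega,\ |\pi'_s(U)|\ge\eta\},$$

*with $\inf\emptyset=\infty$.*

For SA, $\pi'_s(U)=-h\operatorname{Cov}_{\pi_s}(1_U,F)$.

**Theorem 3.3.** *For every regular family and every $\eta>0$,*

$$\frac{\eta}{36\,\Phi(2\eta)}\;\le\;\tau(\eta)\;\le\;1+\frac5{\eta^2\,\Phi(\eta/4)^2}.$$

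Since $\tau\le\mathcal T\le L\tau$, Theorem 3.1 turns these into bounds on $K(\epsilon)$.

*Proof.* We have $1_U-R_{s,t}1_U=tR_{s,t}(I-P_s)1_U$. The $L^1(\pi_s)$ norm of this function is at most $2tQ_s(U)$. Since $|\pi'_s|\le18\pi_s$,

$$|\pi'_s(U)|\le\rho_s(t)+36\,t\,Q_s(U).$$

Taking $t=\tau(\eta)$, when it is finite, gives the lower bound.

For the upper bound, suppose that $t\ge1$ and $\rho_s(t)>\eta$. Choose $|g|\le1$ such that $f=R_{s,t}g$ satisfies $\pi'_s(f)>\eta$, and let $U_\theta=\{f>\theta\}$. The measure $\pi'_s$ has total mass zero and norm at most 6. Therefore

$$\int_{-1}^1\pi'_s(U_\theta)\,d\theta=\pi'_s(f)>\eta,\qquad|\pi'_s(U_\theta)|\le3 .$$

So $\pi'_s(U_\theta)\ge\eta/4$ on a set of $\theta$ of measure at least $\eta/6$. On the other hand, the Cauchy–Schwarz inequality and (2.2) give

$$\int_{-1}^1Q_s(U_\theta)\,d\theta=\frac12\sum_{x,y}\pi_s(x)P_s(x,y)|f(x)-f(y)|\le\frac1{\sqrt{8t}}.$$

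Hence $\eta\,\Phi(\eta/4)/6\le1/\sqrt{8t}$, which implies $t\le5/(\eta\,\Phi(\eta/4))^2$. ∎

**Note:** The known types of sufficient condition bound the response directly. A spectral gap $\gamma$ gives $\rho_s(t)\le18/(1+\gamma t)$. More generally, suppose that

$$|\pi'_s(f)|\le\eta+\sqrt{\theta\,\mathcal E_s(f)}\qquad\text{for all }|f|\le1.\tag{3.8}$$

Then (2.2) gives $\rho_s(t)\le\eta+\sqrt{\theta/(4t)}$. A weak Poincaré inequality implies an inequality of the form (3.8). A flow of energy $\theta$ with divergence $\pi'_s$ implies it with $\eta=0$.

**Corollary 3.1.** *Consider SA instances indexed by $n$. Let $q_{\min}$ be the least positive entry of $q$, and assume that $L$, $\log(T_0/T_{final})$ and $1/q_{\min}$ are bounded by polynomials in $n$. The following statements, each required for all $n$ and all $0<\epsilon\le1/2$, are equivalent.*

1. *Some scheme from $T_0$ to $T_{final}$ with $\mathrm{poly}(n/\epsilon)$ steps has tracking error at most $\epsilon$, where each step may use any stochastic matrix that preserves the current Gibbs distribution and moves only along pairs with $q(x,y)>0$.*
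2. *$1/\Phi(\epsilon)\le\mathrm{poly}(n/\epsilon)$.*
3. *$\tau(\epsilon)\le\mathrm{poly}(n/\epsilon)$.*
4. *For every $T\in[T_{final},T_0]$ and every $K\ge\mathrm{poly}(n/\epsilon)$, the exponential scheme from $T_0$ to $T$ with $K$ steps ends within $\epsilon$ of the Gibbs distribution at $T$.*
5. *$K(\epsilon)\le\mathrm{poly}(n/\epsilon)$.*

Statement 4 concerns the end-point adiabatic time of [4], uniformly in the final temperature. Statement 1 allows nonreversible chains. So if any Gibbs-preserving dynamics with the same moves can follow equilibrium in polynomial time, the Metropolis chain with exponential cooling can.

*Proof.* (1 ⇒ 2) Let $|\pi'_s(U)|\ge\eta$. Since $\|\pi''\|\le C$, the probability $\pi(U)$ changes by at least $c\eta^2$ over some subinterval of a window containing $s$. Restart at the left end of this subinterval.

Under any matrix preserving $\pi$, the stationary flow from $x$ to $y$ is at most $\min\{\pi(x),\pi(y)\}$. For the Metropolis chain it equals $q(x,y)\min\{\pi(x),\pi(y)\}$. Also, $Q(U)$ varies by a factor of at most 9 within the window, by (2.1). By Proposition 3.2, each step therefore changes the mass of $U$ by at most $CQ_s(U)/q_{\min}$. If the scheme has $K$ steps, then

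$$c\eta^2\le4\epsilon+CKQ_s(U)/q_{\min}.$$

Take $\epsilon=c\eta^2/8$.

(2 ⇒ 3) This is Theorem 3.3.

(3 ⇒ 4) Let $H=1+\log(T_0/T_{final})$. In the parametrization of Observation 2.1, the increments of the exponential scheme are nondecreasing and at most

$$\frac{\beta_f\log(\beta_f/\beta_0)}{hK}\le\frac{LH}K.\tag{3.9}$$

Apply Proposition 3.4 with $t=\max\{1,\tau(\eta)\}$ and $\eta$ as in (3.6).

(4 ⇒ 5) Let $p\ge1$ be the value of the polynomial in statement 4. Use the exponential scheme to $T_{final}$ with $K=\lceil6pLH/\epsilon\rceil$ steps. Its first $k$ steps form an exponential scheme, so $\|\nu_k-\pi_{s_k}\|_{TV}\le\epsilon$ for $k\ge p$. For $k<p$ the same bound holds, because the error is at most the total movement of $\pi_s$ so far, which is at most $6pLH/K$. The movement between two steps adds at most $\epsilon$. Thus $K(2\epsilon)\le K$.

(5 ⇒ 1) This is immediate. ∎

## 4. Application to Client-Server Assignment

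### 4.1. Problem formulation

Following [4], there are $M$ users and $N$ servers. Each pair of users exchanges a given amount of traffic, and the total traffic is $W$. For an assignment $X$, the load $S_i(X)$ of server $i$ is the traffic with at least one end on that server. Put $S=\sum_iS_i$. For weights $a,b>0$, the cost is

$$F(X)=a\,S(X)+b\max_i\big(S_i(X)-S(X)/N\big).$$

A proposal moves a uniformly chosen user to a uniformly chosen other server.

The total load $S$ equals $W$ plus the traffic between different servers. Hence $\Delta F\le(a+b)W$ and $L\le1+5(a+b)W/T_{final}$. Also, $1/q_{\min}=M(N-1)$ and $\log|\Omega|=M\log N$.

### 4.2. Adiabatic time of the cooling schemes

**Corollary 4.1.** *Let $t=\max\{1,\tau(\eta)\}$ with $\eta$ as in (3.6). Each of the following schemes has tracking error at most $\epsilon$.*

1. *The exponential scheme, if $K\ge Lt\,\big(1+\log(T_0/T_{final})\big)$.*
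2. *The logarithmic scheme $T_k=T_0\log d/\log(k+d)$, where $d>1$ is chosen so that $T_K=T_{final}$, if*
$$K\ge\Big(3+\frac{Lt\,T_{final}}{T_0-T_{final}}\Big)^{T_0/T_{final}}.$$

*Proof.* Apply Proposition 3.4. For the first scheme, use (3.9). For the second, the increments of $s$ decrease and are at most $LT_{final}/((T_0-T_{final})\,d\log d)$, while $d\ge K^{T_{final}/T_0}$. ∎

**Note:** In [4] the chain keeps running at $T_{final}$ in order to adapt to changes in the system. Theorem 3.1 also treats this situation. Let the cost drift linearly from $F_0$ to $F_1$, so that $w_s=\exp(-(F_0+s(F_1-F_0)/L)/T_{final})$. Accept moves with Barker's probability $w_s(y)/(w_s(x)+w_s(y))$. If $L\ge20\max|F_1-F_0|/T_{final}$, then $|w_z/w_m-1|\le1/8$ on each disc, and (2.1) follows. The response is then that of the single observable $F_1-F_0$.

### 4.3. Two instances that mixing criteria cannot distinguish

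Let $N=2$ and $M=4n$, with the users divided into four groups of size $n$. In instance A, two users of the same group exchange traffic $1/n$, and there is no other traffic. Instance B adds one unit of traffic, spread evenly over the pairs between groups 1 and 2, and another unit between groups 3 and 4.

Label the servers $\pm1$, and let $x_i$ be the mean label in group $i$. Up to additive constants,

$$F_A=-\frac{an}4\sum_ix_i^2+\frac{b(n-1)}4\Big|\sum_ix_i\Big|,$$

$$F_B=-\frac{an}4\sum_ix_i^2+\frac{bn}4\Big|\sum_ix_i\Big|-\frac a2(x_1x_2+x_3x_4).$$

The difference is bounded. At any fixed temperature, the Gibbs probabilities and Dirichlet forms of the two instances therefore agree within constant factors. So do their spectral gaps and the constants in their weak Poincaré inequalities.

**Theorem 4.1.** *Fix $a,b>0$ and finite positive temperatures with $T_{final}<\min\{T_0,a/2\}$. Instance A satisfies $K(\epsilon)\le(M/\epsilon)^C$ for all $\epsilon\le1/2$. Instance B satisfies $K(M^{-2})\ge e^{cM}$ for large $M$. In this subsection, constants may depend on $a,b,T_0,T_{final}$.*

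We first describe the landscape. For $y\in[-1,1]$ let

$$\varphi(y)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}-\frac{\beta a}4y^2+\text{const},\qquad\min\varphi=0 .$$

Its minimizers are $\pm\mu$, where $\mu$ is the largest solution of $\mu=\tanh(\beta a\mu/2)$. The number $\mu$ is bounded away from 1, and it is positive and increasing for $\beta>2/a$. Put

$$\Psi(x)=\sum_i\varphi(x_i)+\frac{\beta b}4\Big|\sum_ix_i\Big| .$$

The zeros of $\Psi$ are the permutations of $(\mu,\mu,-\mu,-\mu)$. By Stirling's formula, in both instances the Gibbs probability of an attainable vector $x$ satisfies

$$\log\bar\pi(x)=-n\Psi(x)+O(\log M).\tag{4.1}$$

**Claim 4.1.** *Every $x\in[-1,1]^4$ is joined to a zero of $\Psi$ by a segment on which $\Psi\le C\Psi(x)$.*

*Proof.* Order the coordinates so that $x_1\ge\dots\ge x_4$, and take the segment to $(\mu,\mu,-\mu,-\mu)$. Along it, $|\sum_ix_i|$ does not increase.

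As a function of $y^2$, $\varphi$ has second derivative at least $1/6$. Hence $\varphi$ decreases on $[0,\mu]$ and increases on $[\mu,1]$, and

$$\big||x_i|-\mu\big|^4\le(x_i^2-\mu^2)^2\le12\Psi(x).$$

If no coordinate changes sign along the segment, no term $\varphi$ increases, and we are done.

Otherwise, the $i$-th term is at most $\max\{\varphi(x_i),\varphi(0)\}$, and by symmetry we may assume $x_3>0$. Then

$$C\Psi(x)\ge\Big|\sum_ix_i\Big|\ge2\mu-4(12\Psi(x))^{1/4}.$$

Since $\Psi$ is bounded, this gives $\mu^4\le C\Psi(x)$. Taylor's formula in $y^2$ around $\mu^2$ gives $\varphi(0)\le C\mu^4$, which completes the proof. ∎

*Proof of Theorem 4.1.* **Instance A.** By (3.1), $\rho_s(t)=|\pi'_s(f)|$ for $f=R_{s,t}\operatorname{sign}(R_{s,t}F-\pi_s(F))$. By the symmetries of the instance, $f$ is a symmetric function of $x_1,\dots,x_4$.

Fix an attainable vector $x^*$ within $O(1/n)$ of $(\mu,\mu,-\mu,-\mu)$, and let $0<\delta<1$. The vectors with $\bar\pi(x)\ge\delta/(n+1)^4$ carry all but $\delta$ of the mass. From such a vector, follow the segment of Claim 4.1 within distance $O(1/n)$ by a lattice path of $O(n)$ steps, ending at a permutation of $x^*$.

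Over a distance $O(1/n)$, the function $n\Psi$ changes by $O(\log M)$. By (4.1), every point of the path therefore has probability at least $(\delta/M)^C$. Every step of the path has transition probability at least $c/M$. Hence

$$|f(x)-f(x^*)|\le(M/\delta)^C\sqrt{\mathcal E_s(f)} .$$

Using $|\pi'_s|\le18\pi_s$ and (2.2), we obtain

$$\rho_s(t)=|\pi'_s(f-f(x^*))|\le36\delta+(M/\delta)^Ct^{-1/2}.$$

Thus $\tau(\eta)\le(M/\eta)^C$ for $\eta\le1$. Since $L=O(M)$, Theorem 3.1 gives the first assertion.

**Instance B.** Let $U=\{x_1x_2>0\}$, and fix $\beta_1$ with $\max\{\beta_0,2/a\}<\beta_1<\beta_f$. A step can leave $U$ only if $|x_1|$ or $|x_2|$ is at most $2/n$. By (4.1), $Q_s(U)\le e^{-cM}$ for large $M$, uniformly in $\beta\in[\beta_1,\beta_f]$.

Without the last term of $F_B$, the Gibbs distribution concentrates equally on the six zeros of $\Psi$. That term reweights the two zeros in $U$ by $e^{\beta a\mu^2}$ and the other four by $e^{-\beta a\mu^2}$. Therefore

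$$\pi_s(U)\longrightarrow\frac1{1+2e^{-2\beta a\mu^2}}\qquad(n\to\infty,\ \beta\text{ fixed}).$$

The limit is strictly increasing in $\beta$. By the mean value theorem, $\pi'_s(U)\ge c/M$ at some point of this range. Hence $\Phi(c/M)\le e^{-cM}$. Theorems 3.3 and 3.1 give the second assertion. ∎

## 5. Sharpness

The factor $L$ in Theorem 3.1 cannot be removed for regular families. Take two states, $\kappa=0$ and $0<\eta\le1/(20L)$, and compare

$$w_s=(1,\ 1+\eta s)\qquad\text{with}\qquad w_s=(1,\ 1+\eta\sin s).$$

In both families, $r_j(t)$ is of order $\eta$ for all $j$ and $t$. Every scheme has tracking error of order $L\eta$ in the first family and of order $\eta$ in the second. So the errors of different windows may add up or cancel, and the sizes of the responses do not decide which. We do not know whether the logarithmic factors are needed.

## 6. Conclusion

The stable adiabatic time of simulated annealing is governed, on every instance, by the fixed-temperature relaxation of the cost function. As a result, exponential cooling is always nearly optimal. Polynomial-time tracking fails exactly when probability must be carried across a bottleneck as the temperature changes.

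Our lower bounds concern runs that cool monotonically and stay near equilibrium. They do not cover schemes that reheat, or runs that leave equilibrium and recover it at one particular final temperature.

## References

[1] S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi, "Optimization by simulated annealing," *Science*, vol. 220, 1983.

[2] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, 1988.

[3] O. Catoni, "Rough large deviation estimates for simulated annealing: application to exponential schedules," *Annals of Probability*, vol. 20, 1992.

[4] T. Duong-Ba, T. Nguyen and B. Bose, "Convergence rate of MCMC and simulated annealing with application to client-server assignment problem," manuscript, Oregon State University.

[5] K. Bradford, Y. Kovchegov and T. Nguyen, "Stable adiabatic times for Markov chains," *Stochastics*, vol. 88, 2016.

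[6] P. C. S. Costa, M. E. S. Morales, D. An and K. Kristjuhan, "Adiabatic tracking and geometric schedules for classical and quantum Gibbs-state preparation," arXiv:2610.06268, 2026.

[7] B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu, "Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses," arXiv:2411.09075, 2024.

[8] W. Guo, M. Tao and Y. Chen, "Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling," *ICLR*, 2025.

[9] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang, "Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework," arXiv:2605.05877, 2026.

[10] J. D. Nulton and P. Salamon, "Statistical mechanics of combinatorial optimization," *Physical Review A*, vol. 37, 1988.

[11] D. A. Sivak and G. E. Crooks, "Thermodynamic metrics and optimal paths," *Physical Review Letters*, vol. 108, 2012.

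[12] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[13] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Communications in Mathematical Physics*, vol. 104, 1986.

[14] J. E. Avron and A. Elgart, "Adiabatic theorem without a gap condition," *Communications in Mathematical Physics*, vol. 203, 1999.

[15] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality," *Transactions of the AMS*, vol. 309, 1988.

[16] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Information and Computation*, vol. 82, 1989.

[17] N. Madras and Z. Zheng, "On the swapping algorithm," *Random Structures & Algorithms*, vol. 22, 2003.

[18] D. B. Woodard, S. C. Schmidler and M. Huber, "Sufficient conditions for torpid mixing of parallel and simulated tempering," *Electronic Journal of Probability*, vol. 14, 2009.

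[19] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
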